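# Polylogarithmic dependence on one stiff direction for the three-term DFP conjugate gradient method on strongly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Global convergence bounds for conjugate gradient methods usually grow polynomially with the condition number. We show that the three-term method derived from the memoryless DFP update avoids this growth when the ill-conditioning comes from one unknown direction. Let the objective be $\lambda$-strongly convex, $M$-smooth, and $L$-smooth along a fixed hyperplane. Then relative accuracy $\varepsilon$ is reached in $O\big((L/\lambda)\log^2(2M/\lambda)\log(2M/(\lambda\varepsilon))\big)$ iterations, without restarts. This holds for exact line searches with any scaling, and for strong Wolfe line searches with scaling within a fixed factor of $1/\lambda$. For exact line searches and one quadratically penalized linear constraint, the dependence on $M$ disappears. For memory $m$ and bounded scaling, if all Hessians are comparable to a fixed matrix, we prove a global rate that is uniform in the $m$ largest eigenvalues of that matrix. Finally, with exact line searches, every other fixed member of the memoryless convex Broyden class, including the Polak-Ribière-Polyak method, can need a number of iterations proportional to $M/\lambda$ although $L/\lambda\le3$.

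**Keywords:** unconstrained optimization; three-term conjugate gradient method; DFP update; penalty functions; iteration complexity

## 1 Introduction

We consider the problem
$$\min f(x),\qquad x\in\mathbb R^n,\quad n\ge2, \tag{1}$$
where $f$ has gradient $g$ and minimum value $f^*$. A line search method generates $x_{k+1}=x_k+\alpha_kd_k$. We write
$$g_k=g(x_k),\quad s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k,\quad e_k=f(x_k)-f^*,\quad \Delta_k=e_k-e_{k+1}.$$
The Hestenes-Stiefel (HS) [1] and Polak-Ribière-Polyak (PRP) [2] methods build $d_{k+1}$ from $g_{k+1}$ and $s_k$. Three-term methods, such as those of Zhang *et al.* [3], also use $y_k$. Arzuka, Abu Bakar and Leong [4] derived the direction
$$d_{k+1}=-\mu g_{k+1}-\frac{s_k^Tg_{k+1}}{s_k^Ty_k}s_k+\mu\frac{y_k^Tg_{k+1}}{y_k^Ty_k}y_k \tag{2}$$
by applying one Davidon-Fletcher-Powell (DFP) update to $\mu I$. Their algorithm, STCG, takes $\mu$ from Wolkowicz [5] and corrects an Armijo step by the acceleration scheme of Andrei [6]. In their experiments it does well on two penalty functions, Extended Maratos and QP1, but fails on the quadratic DQDRTIC. This raises the question of whether (2) has a provable advantage over the classical directions.

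Earlier theory mostly favors BFGS over DFP. The convergence theorem of Byrd, Nocedal and Yuan [7] excludes DFP, and Liu *et al.* [8] showed that full-memory DFP can fail under Wolfe steps. Kolda *et al.* [9] showed that BFGS is the only Broyden update that keeps quadratic termination with limited memory. Even so, the global bounds for limited-memory BFGS [10] and PRP [11] depend polynomially on the full condition number.

Several methods are known to cope with a few large curvatures. Luenberger [12] restarted conjugate gradients every $m+1$ steps on a penalty function with $m$ constraints, and obtained an asymptotic rate independent of the penalty parameter. Kelner *et al.* [13] obtained polylogarithmic dependence on the full condition number through special steplength schedules. They require $f$ to be a sum of non-interacting functions on orthogonal subspaces, and their bounds are polynomial in the condition number of each summand. Doikov *et al.* [14] remove the leading eigenvalues using Hessian information and a bound on third derivatives. Asl and Overton [15, 16] studied one piecewise linear function with a single kink, on which scaled memoryless BFGS can stall and the unscaled method does not.

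Our main result, Theorem 3.5, concerns strongly convex functions that are $L$-smooth along a fixed hyperplane. The variables may be coupled, and the curvature across the hyperplane may vary arbitrarily between $\lambda$ and $M$. With exact line searches, or with strong Wolfe searches and $\mu$ comparable to $1/\lambda$, the iteration count of (2) is linear in $L/\lambda$ and polylogarithmic in $M/\lambda$. We know of no earlier bound of this kind for an unrestarted conjugate gradient or limited-memory method. Theorem 4.3 shows that the bound fails for every other fixed member of the memoryless convex Broyden class.

Section 2 describes the method and its version with memory $m$. Section 3 contains the convergence analysis, Section 4 compares DFP with the other updates, and Section 5 concludes.

## 2 Conjugate gradient method via the limited-memory DFP update

For $H\succ0$ and $s^Ty>0$, the DFP update and its inverse are
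$$H^+=H-\frac{Hyy^TH}{y^THy}+\frac{ss^T}{s^Ty},\qquad (H^+)^{-1}=V^TH^{-1}V+\frac{yy^T}{s^Ty}, \tag{3}$$
where $V=I-sy^T/s^Ty$ is an oblique projection with
$$\|V\|=\|s\|\|y\|/s^Ty. \tag{4}$$
With scaling $\mu=\mu_{k+1}$, direction (2) is $d_{k+1}=-\mu_{k+1}(p_{k+1}+r_{k+1})$, where
$$p_{k+1}=g_{k+1}-t_ky_k,\qquad t_k=\frac{y_k^Tg_{k+1}}{\|y_k\|^2},\qquad r_{k+1}=\frac{s_k^Tg_{k+1}}{\mu_{k+1}s_k^Ty_k}s_k. \tag{5}$$
Since $p_{k+1}$ is the orthogonal projection of $g_{k+1}$ onto $y_k^\perp$,
$$(p_{k+1}+r_{k+1})^Tg_{k+1}\ge\|p_{k+1}\|^2,\qquad (p_{k+1}+r_{k+1})^Ty_k=s_k^Tg_{k+1}/\mu_{k+1}. \tag{6}$$
After an exact line search $r_{k+1}=0$, so the iterates do not depend on the scaling.

We use the line search condition
$$|g_{k+1}^Ts_k|\le\min\{\sigma|g_k^Ts_k|,\ \omega\Delta_k\},\qquad 0\le\sigma<1,\quad\omega>0. \tag{7}$$
An exact search satisfies (7) with $\sigma=0$ and $\omega=1$. The strong Wolfe conditions $\Delta_k\ge\delta_1|g_k^Ts_k|$ and $|g_{k+1}^Ts_k|\le\sigma|g_k^Ts_k|$ imply (7) with $\omega=1/\delta_1$.

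### 2.1 Algorithm (DFP with memory $m$)

**Algorithm 1**

Step 1. Choose $x_0$ and $1\le m\le n-1$. Set $k=0$.

Step 2. If $g_k=0$, stop.

Step 3. Choose $\mu_k>0$. Obtain $H_k$ from $\mu_kI$ by applying (3) with the last $\min\{k,m\}$ pairs $(s_i,y_i)$, oldest first. Set $d_k=-H_kg_k$.

Step 4. Find $\alpha_k>0$ by a line search and set $x_{k+1}=x_k+\alpha_kd_k$.

Step 5. Increase $k$ by one and return to Step 2.

The case $m=1$ is the three-term method (2). In a *warm start*, the memory initially holds up to $m$ given pairs with $s^Ty>0$. Otherwise it is initially empty. If the algorithm stops, all later errors $e_k$ are taken to be zero.

## 3 Convergence analysis

### 3.1 One stiff direction

**Assumption 1** The function $f$ is $\lambda$-strongly convex and $g$ is $M$-Lipschitz. There are a unit vector $c$ and a constant $L$ such that
$$f(x+v)\le f(x)+g(x)^Tv+\tfrac L2\|v\|^2\qquad\text{for all }x\text{ and all }v\perp c. \tag{8}$$

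An example is $f_0(x)+\phi(c^Tx)$, where $f_0$ is $\lambda$-strongly convex and $L$-smooth, and $\phi$ is any convex function with a Lipschitz derivative. Thus $\phi$ may be an equality penalty, an inequality penalty or a smoothed kink. The algorithm is not given $c$, $L$ or $M$.

Put $\kappa=L/\lambda\ge1$, $K=M/\lambda$ and $e(x)=f(x)-f^*$. Split the gradient as
$$g(x)=h(x)+\gamma(x)c,\qquad h(x)\perp c,$$
and let $\pi_k=-g_k^Td_k/\|d_k\|$. We use the standard inequalities
$$\lambda\|s_k\|^2\le s_k^Ty_k,\qquad \|y_k\|^2\le Ms_k^Ty_k,\qquad 2\lambda e(x)\le\|g(x)\|^2\le2Me(x). \tag{9}$$
Condition (7) gives
$$\|y_k\|\ge s_k^Ty_k/\|s_k\|\ge(1-\sigma)\pi_k. \tag{10}$$

In Lemmas 3.1-3.4 we suppose that Assumption 1 and (7) hold, that $m=1$, and that
$$\nu\le\lambda\mu_k\le1/\nu\qquad\text{for all }k\text{ and some }\nu\in(0,1]. \tag{11}$$
Define the constants
$$\eta=\frac{(1-\sigma)\nu}{9},\qquad b=\Big(1+\frac\eta2\Big)^{1/3},\qquad \zeta=\Big(\frac{1-1/b}{8}\Big)^{1/2},\qquad \xi=\frac{\eta\zeta}{4}.$$

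**Lemma 3.1** *Every point $x$ of the segment $[x_k,x_{k+1}]$ satisfies*
$$e_k-(1+\omega)\Delta_k\le e(x)\le e_k,\qquad \|h(x)-h(x_{k+1})\|^2\le2L(1+\omega)\Delta_k. \tag{12}$$
*Moreover,*
$$\pi_k\ge\frac{\nu\|g_k\|}{2\sqrt K},\qquad \Delta_k\ge\frac{(1-\sigma)^2\nu^2}{4(1+\omega)K^2}\,e_k. \tag{13}$$

*Proof* By (7), $\Delta_k\ge0$. Convexity gives $e_{k+1}-|g_{k+1}^Ts_k|\le e(x)\le e_k$, which proves the first part of (12).

The function $F(z)=f(z)-f(x_{k+1})-g_{k+1}^T(z-x_{k+1})$ is nonnegative, and $F(x)\le(1+\omega)\Delta_k$. Apply (8) with $v=-(h(x)-h(x_{k+1}))/L$ to get
$$0\le F(x+v)\le F(x)-\|h(x)-h(x_{k+1})\|^2/(2L).$$
This proves the second part. The same argument at $x_k$, with the full gradient and $M$, gives
$$(1+\omega)\Delta_k\ge\|y_k\|^2/(2M). \tag{14}$$

By (3), (4), (9) and (11),
$$\|H_k\|\le\mu_k+1/\lambda\le2/(\nu\lambda),\qquad \|H_k^{-1}\|\le K/\mu_k+M\le2M/\nu.$$
Since $\pi_k^2\ge\|g_k\|^2/(\|H_k\|\|H_k^{-1}\|)$, the first part of (13) follows. Combining it with (14), (10) and (9) gives the second. □

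Call step $k$ *narrow* if $\|y_k\|\le\eta\|g_{k+1}\|$, and *wide* otherwise. A narrow step improves the next direction.

**Lemma 3.2** *If step $k$ is narrow, then $\pi_{k+1}\ge2\pi_k$.*

*Proof* Let $a=\|p_{k+1}\|$. Taking the inner product of $p_{k+1}$ with $s_k/\|s_k\|$ and using (7) and (10), we obtain
$$a\ge\big((1-\sigma)|t_k|-1\big)\pi_k.$$
Also $a\ge(1/\eta-|t_k|)\|y_k\|$. By (10), this implies
$$a\ge(1-\sigma)(1/\eta-|t_k|)\pi_k,$$
which is trivial when the right side is negative. Adding the two bounds gives $2a\ge(9/\nu-1)\pi_k$, so $a\ge4\pi_k/\nu$.

By (5), (7), (9) and (11), $\|r_{k+1}\|\le\pi_k/\nu\le a/4$. Hence (6) yields $\pi_{k+1}\ge4a/5\ge2\pi_k$. □

To treat wide steps, we locate the function values at which $\gamma$ can change substantially while $h$ is small. Let $x(\tau)$ minimize $f(x)-\tau c^Tx$, so that $g(x(\tau))=\tau c$. Define
$$E(\tau)=e(x(\tau)),\qquad \mathcal E=\{0\}\cup\{E(\pm b^j):j\in\mathbb Z\}.$$
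The set $\mathcal E$ does not depend on the iterates.

**Lemma 3.3** *If $\tau\ne0$ and $\gamma(x)/\tau>0$, then*
$$\Big(1-\frac{\gamma(x)}\tau\Big)\big(e(x)-E(\tau)\big)\le\frac{\|h(x)\|^2}{2\lambda}.$$

*Proof* Put $u=x(\tau)-x$. Strong convexity at $x$ gives
$$E(\tau)-e(x)\ge h(x)^Tu+\gamma(x)c^Tu+\tfrac\lambda2\|u\|^2\ge\gamma(x)c^Tu-\frac{\|h(x)\|^2}{2\lambda}.$$
Convexity at $x(\tau)$ gives $\tau c^Tu\ge E(\tau)-e(x)$. Multiply this by $\gamma(x)/\tau$ and substitute. □

The next lemma shows that the method can be slow for many steps only when its error is close to $\mathcal E$. Let $T$ be the least integer greater than $2+\log_2(2K/\nu)+\log_4(\sqrt K/\eta)$.

**Lemma 3.4** *For every $k_0\ge0$,*
$$e_{k_0}-e_{k_0+T}\ge\frac{\xi^2}{(1+\omega)\kappa}\operatorname{dist}(e_{k_0},\mathcal E).$$

*Proof* Suppose not. Put $e=e_{k_0}$, $D=\operatorname{dist}(e,\mathcal E)\in(0,e]$ and $\delta=\sqrt{2\lambda D}$. For $k_0\le k<k_0+T$ and $x\in[x_k,x_{k+1}]$, relations (7), (9) and (12) give
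$$|e(x)-e|\le\xi^2D,\qquad \|h(x)-h(x_{k+1})\|\le\xi\delta,\qquad |g_{k+1}^Ts_k|\le\frac{\xi^2\delta^2}{2\lambda}, \tag{15}$$
$$\delta/2\le\tfrac12\sqrt{2\lambda e}\le\|g(x)\|\le\sqrt{2Me}. \tag{16}$$
Let $k$ be a wide step in this block. Then $\|y_k\|>\eta\delta/2\ge2\xi\delta$, so (15) implies
$$|c^Ty_k|\ge\tfrac12\|y_k\|>\tfrac\eta2|\gamma(x_{k+1})|. \tag{17}$$

*Claim 1: $\|h(x_{k+1})\|\ge\zeta\delta$.*

Otherwise $\|h\|\le2\zeta\delta$ on the whole segment, and $\gamma(x_{k+1})\ne0$ by (16), because $\zeta<1/2$. By (17) and continuity, the values of $\gamma$ on the segment include an interval of constant sign whose endpoints have ratio $1+\eta/2=b^3$. Hence there are $\tau=\pm b^j$ and points $x',x''$ of the segment with $\gamma(x')=\tau/b$ and $\gamma(x'')=b\tau$. Lemma 3.3 gives
$$e(x')-E(\tau)\le\frac{4\zeta^2D}{1-1/b}=\frac D2,\qquad E(\tau)-e(x'')\le\frac{4\zeta^2D}{b-1}\le\frac D2.$$
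By (15), $|e-E(\tau)|\le D/2+\xi^2D<D$. This contradicts the definition of $D$.

*Claim 2: if step $k+1$ belongs to the block, then $\|y_{k+1}\|\ge4\|y_k\|$ and step $k+1$ is wide.*

Put $a=\|p_{k+1}\|$ and $u=p_{k+1}+r_{k+1}$. Since step $k$ is wide, $|t_k|<1/\eta$. Projecting $p_{k+1}$ onto $c^\perp$ and using Claim 1, we get
$$a\ge\zeta\delta-\xi\delta/\eta=3\xi\delta/\eta. \tag{18}$$
By (7), $|s_k^Tg_{k+1}|\le s_k^Ty_k/(1-\sigma)$. Thus (5), (9), (11) and (15) give
$$\|r_{k+1}\|^2\le\frac{|s_k^Tg_{k+1}|}{(1-\sigma)\lambda\mu_{k+1}^2}\le\frac{\xi^2\delta^2}{2(1-\sigma)\nu^2}\le a^2,$$
so $\|u\|\le2a$. From (6), (7), (15) and (18),
$$|u^Ty_k|\le\frac{\xi^2\delta^2}{2\nu}\le a\xi\delta,\qquad |u^Ty_{k+1}|\ge(1-\sigma)a^2\ge9\eta a^2\ge27a\xi\delta.$$
The components of $y_k$ and $y_{k+1}$ in $c^\perp$ have norm at most $\xi\delta$. Therefore
$$|c^Tu|\,|c^Ty_k|\le3a\xi\delta,\qquad |c^Tu|\,|c^Ty_{k+1}|\ge25a\xi\delta.$$
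With (17), this gives $\|y_{k+1}\|\ge8|c^Ty_k|\ge4\|y_k\|$. Finally,
$$\|g_{k+2}\|\le\|g_{k+1}\|+\|y_{k+1}\|<\Big(\frac1{4\eta}+1\Big)\|y_{k+1}\|\le\frac{\|y_{k+1}\|}\eta,$$
which proves the claim.

The block therefore consists of $T_1$ narrow steps followed by $T_2$ wide steps. Lemma 3.2, (13) and (9) give $2^{T_1}\le2K/\nu$. Claim 2 and (16) give $4^{T_2-1}\le4\sqrt K/\eta$. Hence $T_1+T_2<T$, a contradiction. □

**Theorem 3.5** *Suppose that Assumption 1 holds and $m=1$. Suppose also that either*

(a) *the line searches are exact and the $\mu_k>0$ are arbitrary, or*

(b) *the line searches satisfy* (7), *as strong Wolfe searches do, and the $\mu_k$ satisfy* (11).

*Then for every $x_0$ and $\varepsilon\in(0,1)$, Algorithm 1 gives $e_k\le\varepsilon e_0$ whenever*
$$k\ge C\,\frac L\lambda\,\log^2\Big(\frac{2M}\lambda\Big)\log\Big(\frac{2M}{\lambda\varepsilon}\Big).$$
*The constant $C$ is absolute in case* (a), *and depends only on $\sigma,\omega,\nu$ in case* (b).

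*Proof* In case (a) we may replace every $\mu_k$ by $1/\lambda$ without changing the iterates. It therefore suffices to treat (b). All implied constants below depend only on $\sigma,\omega,\nu$.

Divide the iterations into blocks of length $T=O(\log2K)$. We count the blocks $i$ with $e_{iT}>\varepsilon e_0$. Put $\varrho_i=\operatorname{dist}(e_{iT},\mathcal E)/e_{iT}$. By Lemma 3.4 and (13), there is a constant $C_1>0$ such that
$$\ln e_{iT}-\ln e_{(i+1)T}\ge C_1\max\{\varrho_i/\kappa,\ K^{-2}\}. \tag{19}$$
Hence there are $O(1+\kappa\log(1/\varepsilon))$ blocks with $\varrho_i>1/2$.

If $\varrho_i\le t\le1/2$, then $\ln e_{iT}$ lies within $2t$ of $\ln E$ for some $E\in\mathcal E\cap[\varepsilon e_0/2,2e_0]$. By (9), a value $E(\tau)$ in this interval has $\lambda\varepsilon e_0\le\tau^2\le4Me_0$. So the number of these values is $J=O(\log(2K/\varepsilon))$.

Fix one such $E$ and let $j_0=1+\lceil2\log_2K\rceil$. For $1\le j<j_0$, consider the blocks associated with $E$ for which $2^{-j-1}<\varrho_i\le2^{-j}$. Their values $\ln e_{iT}$ lie in an interval of length $2^{2-j}$, and by (19) they are at least $C_12^{-j-1}/\kappa$ apart. There are thus $O(\kappa)$ of them. For the blocks with $\varrho_i\le2^{-j_0}$, the interval has length at most $2K^{-2}$ and the spacing is at least $C_1K^{-2}$, so there are $O(1)$ of them.

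The total is $O(\kappa J\log2K)$ blocks. Multiplying by $T$ proves the theorem. □

For a quadratic penalty and exact line searches, the logarithms of $M/\lambda$ can be removed.

**Theorem 3.6** *Let $f(x)=f_0(x)+\frac\rho2(c^Tx-b_0)^2$, where $\rho\ge0$, $f_0\in C^2$ and $\lambda I\preceq\nabla^2f_0\preceq LI$. With $m=1$ and exact line searches,*
$$e_k\le\exp\Big(-\frac{\lambda}{4L}\Big\lfloor\frac k2\Big\rfloor\Big)e_0.$$

*Proof* Put $A=LI+\rho cc^T$, $\|s\|_A^2=s^TAs$ and $\|g\|_*^2=g^TA^{-1}g$. Then $A/\kappa\preceq\nabla^2f\preceq A$. Define
$$\eta_k=\frac{\|y_k\|_*}{\|g_k\|_*},\qquad a_k=\frac{s_k^Ty_k}{\|s_k\|_A\|y_k\|_*}\le1,\qquad w_k=\frac{L\|s_k\|^2}{\|s_k\|_A^2},$$
and set $a_{-1}=1$, $p_0=g_0$. Since the search is exact, $\Delta_k\ge\|y_k\|_*^2/2$. Also $\|g_k\|_*^2\ge2e_k/\kappa$, so
$$e_{k+1}\le(1-\eta_k^2/\kappa)e_k. \tag{20}$$

We need three estimates. First, $s_k^Ty_k\ge\|y_k\|_*^2$ and $s_k^Ty_k\ge\rho(c^Ts_k)^2$. Hence $a_k^2\ge1-w_k$.

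Second, $s_{k+1}^Ty_k=0$ implies $\rho|c^Ts_k||c^Ts_{k+1}|\le L\|s_k\|\|s_{k+1}\|$. Thus $(1-w_k)(1-w_{k+1})\le w_kw_{k+1}$, that is, $w_k+w_{k+1}\ge1$.

Third, for $k\ge1$ we have $g_k=V^Tp_k$, where $V$ is formed from $(s_{k-1},y_{k-1})$. Formula (4) in the variables $A^{1/2}x$ gives $\|p_k\|_*\ge a_{k-1}\|g_k\|_*$, which also holds for $k=0$. Since $s_k$ is parallel to $-p_k$ and $p_k^Ty_k=-\|p_k\|^2$,
$$a_k\|y_k\|_*=\frac{\|p_k\|^2}{\|p_k\|_A}=\sqrt{w_k/L}\,\|p_k\|\ge\sqrt{w_k}\,\|p_k\|_*.$$
Therefore $\eta_k^2\ge w_ka_{k-1}^2/a_k^2$.

Call $j$ good if $w_j\ge1/2$. By the second estimate, at least $\lfloor k/2\rfloor$ of $0,\dots,k-1$ are good. Consider a maximal run of $\ell$ good indices in this range, starting at $i$. The first estimate gives $a_{i-1}^2\ge1/2$. The third then telescopes to $\prod\eta_j^2\ge2^{-\ell-1}\ge4^{-\ell}$ over the run. By the arithmetic-geometric mean inequality, $\sum\eta_j^2\ge\ell/4$. Sum over the runs and apply (20). □

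### 3.2 Several stiff directions

For memory $m$ we need a two-sided condition on the Hessian.

**Assumption 2** The function $f$ is $C^2$, and $A\preceq\nabla^2f(x)\preceq\chi A$ for all $x$, where $A$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. The scalings satisfy $0<\mu_-\le\mu_k\le\mu_+$.

In the next lemma and the proof of Theorem 3.8 we use the variables $A^{1/2}x$. The update (3) keeps its form, the initial matrix becomes $\mu_kA$, and $I\preceq\nabla^2f\preceq\chi I$. Every pair then satisfies
$$\|s\|^2\le s^Ty,\qquad \|y\|^2\le\chi s^Ty,\qquad \|s-y/\chi\|\le(1-1/\chi)\|s\|. \tag{21}$$

**Lemma 3.7** *Under Assumption 2, for every $k$ there are $q_0,\dots,q_m\in(0,\mu_-]$ such that*
$$\mu_{k+j}\frac{s_{k+j}^TH_{k+j}^{-1}s_{k+j}}{\|s_{k+j}\|^2}\ge q_j,\qquad \sum_{j=0}^mq_j\ge\chi^{-m}\sum_{i=1}^{m+1}\frac1{\lambda_i+m/\mu_-}.$$

*Proof* For $W\succ0$, write $W/y=W-Wyy^TW/y^TWy$. This Schur complement satisfies
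$$z^T(W/y)z=\min_t\,(z-ty)^TW(z-ty),$$
so it is monotone and superadditive in $W$. A hat will denote normalization to unit length. Define
$$C_0=A+\frac m{\mu_-}I,\qquad C_{j+1}=C_j/y_{k+j}+\frac m{\mu_-}\hat y_{k+j}\hat y_{k+j}^T.$$
Since $I/y=I-\hat y\hat y^T$, induction gives $C_j\succeq(m/\mu_-)I$.

We show that $H_{k+j}/\mu_{k+j}\preceq C_j$ for $0\le j\le m$. By (21), the left side arises from $A$ by at most $m$ updates satisfying $W^+\preceq W/y+I/\mu_-$. Suppose that after $i<m$ updates, of which $l$ used pairs of index at least $k$, we have
$$W+tI\preceq C_l,\qquad t=(m-i)/\mu_-.$$
This holds for $i=0$. An update with index below $k$ preserves it, because $W/y\preceq W$. For an update with $y=y_{k+l}$,
$$W^++(t-1/\mu_-)I\preceq W/y+tI\preceq(W+tI)/y+t\hat y\hat y^T\preceq C_{l+1}.$$
This proves the comparison. We may therefore take $q_j=\hat s_{k+j}^TB_j\hat s_{k+j}$, where $B_j=C_j^{-1}$.

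Let $S_r(B)$ be the sum of the $r$ smallest eigenvalues of $B$. By Ky Fan's principle [17], it is the minimum of $\sum_{i=1}^rv_i^TBv_i$ over orthonormal systems. The vector $y_{k+j}$ is an eigenvector of $B_{j+1}$ for its largest eigenvalue. On $y_{k+j}^\perp$, the quadratic forms of $B_{j+1}$ and $B_j$ agree, by the block inverse formula. Hence, for $1\le r\le m$, there are orthonormal $v_1,\dots,v_r\perp y_{k+j}$ with $\sum v_i^TB_jv_i=S_r(B_{j+1})$.

Let $X=[v_1,\dots,v_r,\hat s_{k+j}]$. By (21), the projection of $\hat s_{k+j}$ onto $y_{k+j}^\perp$ has norm at most $1-1/\chi$. Thus $X^TX\succeq I/\chi$, and
$$q_j+S_r(B_{j+1})=\operatorname{tr}(X^TB_jX)\ge S_{r+1}(B_j)/\chi.$$
Apply this with $r=m-j$ for $j=0,\dots,m-1$, and use $q_m\ge S_1(B_m)$. We obtain $S_{m+1}(B_0)\le\chi^m\sum q_j$. □

**Theorem 3.8** *Suppose that Assumption 2 holds. Let the steps satisfy* (7), *or be found by Armijo backtracking from $\alpha=1$ with reduction factors in a fixed compact subset of $(0,1)$. Then for every $k$,*
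$$e_{k+m+1}\le\exp\left(-\frac{C_0}{\chi^{2m+1}(\lambda_n^{-1}+m\mu_+)}\sum_{i=1}^{m+1}\frac1{\lambda_i+m/\mu_-}\right)e_k,$$
*where $C_0>0$ depends only on the line search constants.*

*Proof* By (3), (4) and (21), $\|(H^+)^{-1}\|\le\chi(\|H^{-1}\|+1)$. Hence $H_i\succeq\mu_i\ell I$, where $\ell=\chi^{-m}(\lambda_n^{-1}+m\mu_+)^{-1}$. For $i=k+j$, Lemma 3.7 gives
$$\pi_i^2=(\hat s_i^TH_i^{-1}\hat s_i)(g_i^TH_ig_i)\ge\ell q_j\|g_i\|^2,\qquad -g_i^Td_i\ge\ell q_j\|g_i\|^2.$$
Under (7), inequalities (10) and (14), with $M=\chi$, bound $\Delta_i$ below by a constant times $\pi_i^2/\chi$. Under backtracking, either $\alpha_i=1$ or a rejected trial forces $\alpha_i$ to be at least a constant times $|g_i^Td_i|/(\chi\|d_i\|^2)$. Then $\Delta_i$ is at least a constant times $\min\{|g_i^Td_i|,\pi_i^2/\chi\}$.

Since $\|g_i\|^2\ge2e_i$, both cases give $\Delta_i\ge C_0\ell q_je_i/\chi$. Multiply the resulting bounds on $e_{i+1}/e_i$ and apply Lemma 3.7. □

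The term $i=m+1$ alone gives a rate independent of $\lambda_1,\dots,\lambda_m$. For example, let $f=f_0+\frac\rho2\|Jx-b_0\|^2$, with $f_0$ as in Theorem 3.6 and $\operatorname{rank}J\le m$. Taking $A=\lambda I+\rho J^TJ$ and $\chi=L/\lambda$ gives a global rate independent of $\rho$ and $n$. The factor $\chi^{2m+1}$ can be large, but it disappears near the solution.

**Theorem 3.9** *Let $f$ be $C^2$ near a minimizer $x^*$, and let $A=\nabla^2f(x^*)$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. Suppose that Algorithm 1 converges to $x^*$, that the $\mu_k$ lie in a compact subset of $(0,\infty)$, and that $g_{k+1}^Ts_k=o(|g_k^Ts_k|)$. Then*
$$\limsup_{k\to\infty}e_k^{1/k}\le R:=1-\frac{4\lambda_n}{\Lambda(1+\lambda_n/\lambda_{m+1})^2},$$
*where $\Lambda$ is the harmonic mean of $\lambda_1,\dots,\lambda_{m+1}$.*

*Proof* First let $f$ be quadratic, with exact searches and any warm start. We claim that
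$$s_i^Tg_k=0,\qquad s_i^TAs_k=0\qquad\text{for }\max\{0,k-m\}\le i<k. \tag{22}$$
By induction, the steps $s_i$ in this range are mutually conjugate, so $s_i^Tg_k=s_i^Tg_{i+1}=0$. Conjugacy also shows that later updates preserve the secant equations $Hy_i=s_i$. Thus $d_k^Ty_i=-g_k^Ts_i=0$, proving (22).

For $k\ge m$, conjugacy and (3) give
$$H_k=\mu_kP+\sum_{i=k-m}^{k-1}\frac{s_is_i^T}{s_i^Ty_i},$$
where $P$ projects orthogonally onto $\{y_{k-m},\dots,y_{k-1}\}^\perp$. Hence $d_k=-\mu_kp$ with $p=Pg_k$. Since $p-g_k$ is a combination of the $As_i$, (22) implies $p^TA^{-1}p\ge g_k^TA^{-1}g_k=2e_k$. Let $v_k$ be the unit vector along $A^{1/2}p$. For every real $t$,
$$\frac{\Delta_k}{e_k}\ge\frac{\|p\|^4}{(p^TAp)(p^TA^{-1}p)}=\frac{(v_k^TA^{-1}v_k)^2}{v_k^TA^{-2}v_k}\ge v_k^T(2tA^{-1}-t^2A^{-2})v_k.$$

Choose $t=2\lambda_n\lambda_{m+1}/(\lambda_n+\lambda_{m+1})$ and put $\psi(z)=(t/z)(2-t/z)$. Then $\psi\ge\psi(\lambda_{m+1})$ on $[\lambda_n,\lambda_{m+1}]$, and $\psi$ decreases beyond $\lambda_{m+1}$. By (22), $v_k,\dots,v_{k+m}$ are orthonormal. Ky Fan's principle gives
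$$\sum_{j=k}^{k+m}\frac{\Delta_j}{e_j}\ge\sum_{i=1}^{m+1}\psi(\lambda_i)\ge t\Big(2-\frac t{\lambda_{m+1}}\Big)\sum_{i=1}^{m+1}\frac1{\lambda_i}=(m+1)(1-R).$$
By the arithmetic-geometric mean inequality, $e_{k+m+1}\le R^{m+1}e_k$ for $k\ge m$.

For general $f$ we have $y_k=As_k+o(\|s_k\|)$. The line search hypothesis therefore gives
$$\alpha_k=-(1+o(1))\,g_k^Td_k/d_k^TAd_k, \tag{23}$$
and in particular $\limsup e_{k+1}/e_k\le1$. Fix $N=m+l(m+1)$ with $l\ge1$, and take a subsequence realizing $\limsup e_{k+N}/e_k$. Refine it so that the direction of $x_k-x^*$, the normalized stored pairs $(s_i,y_i)/\|s_i\|$, and $\mu_k,\dots,\mu_{k+N}$ all converge.

By (3) and (23), the points $(x_{k+j}-x^*)/\|x_k-x^*\|$ converge to a warm-started exact run on $\frac12x^TAx$, up to the time at which that run terminates. If it terminates within $N$ steps, then $e_{k+N}/e_k\to0$. Otherwise the limit is at most $R^{N-m}$. Thus $\limsup e_k^{1/k}\le R^{1-m/N}$, and we let $l\to\infty$. □

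Since $\Lambda\le(m+1)\lambda_{m+1}$, this rate is also uniform in the $m$ largest eigenvalues.

Theorem 3.9 with $m=1$ covers every run of STCG that converges to such a minimizer, with the acceleration step as in equation (15) of [4] and $s_k,y_k$ formed from successive iterates. Indeed, the Wolkowicz scaling lies between $s^Ty/(2\|y\|^2)$ and $s^Ty/\|y\|^2$. The accelerated steplength is $-g_k^Td_k/d_k^T\bar G_kd_k$, where $\bar G_k\to A$ is the average Hessian on the Armijo trial segment. This is (23).

## 4 Comparison with the other Broyden updates

We compare the methods on examples whose iterates can be computed exactly. For fixed $\theta\in[0,1]$, replace (3) in Algorithm 1 by
$$H^+=(1-\theta)H^+_{\rm DFP}+\theta H^+_{\rm BFGS},\qquad H^+_{\rm BFGS}=VHV^T+\frac{ss^T}{s^Ty}. \tag{24}$$
Throughout this section the line searches are exact and the $\mu_k>0$ are arbitrary. For $m=1$ and $\theta=1$, the iterates are those of HS, PRP and their three-term versions in [3].

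The examples follow Crowder and Wolfe [18] and Powell [19], who found linearly convergent runs of conjugate gradients started in a nonstandard direction.

**Lemma 4.1** *Let $n=m+2$, $\|c\|=1$, $A=I+\beta cc^T$ and $f(x)=\frac12x^TAx$, where either $\beta>0$, or $-1<\beta<0$ and $\theta=0$. For $0\le w\le1/(m+1)$, define*
$$\beta_0=\beta,\qquad \beta_{j+1}=\theta\beta_j+\frac{(1-\theta)\beta_j}{1+\beta_jw},\qquad \Gamma=1+(1-mw)\beta_m.$$
*There is $w\in(0,1/(m+1))$ with $w=(1-mw)\Gamma/(1+\Gamma)$. For this $w$, there is a warm start with pairs $(s_i,As_i)$ such that*
$$e_{k+1}=\Big(\frac{\Gamma-1}{\Gamma+1}\Big)^2e_k\qquad\text{for all }k\ge0.$$

*Proof* If $\beta>0$, all $\beta_j$ are positive. If $\theta=0$, then $\beta_j=\beta/(1+j\beta w)$ and $\Gamma=(1+\beta)/(1+m\beta w)$. In both cases $\Gamma$ is positive and continuous in $w$. The function $(1-mw)\Gamma/(1+\Gamma)-w$ is positive at $0$ and negative at $1/(m+1)$, so it has a zero.

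Use the variables $A^{1/2}x$. Then $f=\frac12\|x\|^2$, $y_i=s_i$, and the initial matrix is $\mu_kA$. Choose the $m$ stored steps and the current point to be mutually orthogonal, with
$$(c^T\hat s_i)^2=w,\qquad (c^T\hat x)^2=1-(m+1)w. \tag{25}$$
This is possible in dimension $m+2$, because these numbers sum to $1-w$.

After $j$ updates, the orthogonal complement of the first $j$ stored steps is invariant under the matrix. On it the matrix equals $\mu_k(I+\beta_jc_jc_j^T)$, where $c_j$ is the projection of $c$. Indeed, BFGS takes a compression and keeps the coefficient $\beta_j$, while DFP takes a Schur complement and replaces it by $\beta_j/(1+\beta_jw)$.

After all $m$ updates the complement is a plane, on which the eigenvalues are $\mu_k\Gamma$ and $\mu_k$. In the corresponding eigenbasis, the squared coordinates of $\hat x$ are $(1,\Gamma)/(1+\Gamma)$. Those of the new unit step $\hat s$ are therefore $(\Gamma,1)/(1+\Gamma)$. It follows that
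$$(c^T\hat s)^2=w,\qquad (\hat s^T\hat x)^2=\frac{4\Gamma}{(1+\Gamma)^2}.$$
The second identity gives the stated reduction. The new point lies in the plane and is orthogonal to $\hat s$, so orthogonality and (25) hold again. □

**Theorem 4.2** *For every $m\ge1$ there are warm-started runs on quadratics in $\mathbb R^{m+2}$ with the following properties.*

(a) *If $\theta>0$, $\rho>0$ and the spectrum is $(1+\rho,1,\dots,1)$, then $e_{k+1}/e_k\ge1-4(m+1)/(\theta^m\rho)$ for all $k$.*

(b) *If $\theta=0$, $\kappa>m$ and the spectrum is $(1,\dots,1,1/\kappa)$, then $e_{k+1}/e_k\ge1-4/(\kappa-m)$ for all $k$.*

*Proof* The ratio in Lemma 4.1 is at least $1-4\min\{\Gamma,1/\Gamma\}$. For (a), take $\beta=\rho$. Then $\beta_m\ge\theta^m\rho$, so $\Gamma\ge\theta^m\rho/(m+1)$.

For (b), take $\beta=1/\kappa-1$. Then $\Gamma\le1/(\kappa(1-mw))$ and $w\le(1-mw)\Gamma\le1/\kappa$. Hence $\Gamma\le1/(\kappa-m)$. □

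Part (b) shows that DFP with memory $m$ cannot remove $m+1$ large eigenvalues. On this spectrum, the bound of Theorem 3.9 is attained up to $O_m(\kappa^{-2})$.

For $m=1$, a small perturbation removes the need for a warm start. Kuruzov *et al.* [20] use a similar device to steer a subspace method onto a slow orbit.

**Theorem 4.3** *Let $m=1$ and $\epsilon>0$, and let $q$ be either quadratic of Theorem 4.2. There are a smooth compactly supported $\varphi$ with $\|\nabla^2\varphi\|\le\epsilon$ and a point $x_0$ such that $q+\varphi$ is strongly convex, and the run on it with $d_0$ parallel to $-g_0$ satisfies the corresponding lower bound for all $k\ge2$.*

*Proof* Write $q(x)=\frac12x^TAx$. Let $\bar s$ and $\bar x$ be the stored step and initial point of Lemma 4.1 in the original variables, with $\bar s^TA\bar s=1$. Then $\bar s^TA\bar x=0$, and $\bar s$ is not an eigenvector of $A$. For small $t$, define
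$$x_1=\bar s+t\bar x,\quad g_1=Ax_1,\quad u=\bar s-\frac{g_1}{\|g_1\|^2},\quad g_0=\frac u{\|u\|^2},\quad x_0=x_1+\frac{\|g_0\|^2}{g_0^TAg_0}g_0.$$
Here $u\ne0$, $g_0^Tg_1=0$ and $\bar s^Tg_0=\bar s^Tg_1=1$.

At $t=0$, both $Ag_0$ and $g_0-g_1$ lie in the invariant plane $\operatorname{span}\{\bar s,A\bar s\}$ and are orthogonal to $\bar s$. They are therefore parallel, and taking inner products with $g_0$ shows that $Ax_0=g_0$. Also $q(x_0)>q(x_1)$.

Fix a smooth cutoff $\vartheta$ equal to one near $x_0|_{t=0}$, with compact support disjoint from $\{q\le q(\bar s)\}$. Set
$$\varphi(x)=\vartheta(x)(g_0-Ax_0)^T(x-x_0).$$
As $t\to0$, $\varphi\to0$ in $C^2$. For small $t\ne0$, the function $q+\varphi$ is strongly convex, has gradient $g_0$ at $x_0$, and equals $q$ near $\{q\le q(x_1)\}$.

The first line search ends at $x_1$, since $g_1\perp g_0$. For every $\theta$, the next direction is a descent direction in $\operatorname{span}\{g_0,g_1\}$ orthogonal to $y_0$. It is therefore a positive multiple of $-\bar s$. Thus $x_2=t\bar x$, $s_1=-\bar s$ and $y_1=As_1$. The run now follows the orbit of Lemma 4.1. □

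In particular, for each fixed $\theta\in(0,1]$ there are functions $f_0+\frac\rho2(c^Tx)^2$ on $\mathbb R^3$, with $\frac12I\preceq\nabla^2f_0\preceq\frac32I$, on which the memoryless method satisfies
$$e_{k+1}/e_k\ge1-8/(\theta\rho)\qquad(k\ge2).$$
For large $\rho$, each further digit then costs $\Omega(\theta\rho)$ iterations. On the same functions, Theorem 3.6 shows that (2) satisfies $e_k\le\exp(-\lfloor k/2\rfloor/12)\,e_0$ from every starting point and for every $\rho$. The case $\theta=0$ of Theorem 4.3 shows that the factor $L/\lambda$ in Theorems 3.5 and 3.6 cannot be replaced by a smaller power.

## 5 Conclusion

On strongly convex functions, one fixed direction of large curvature costs the memoryless DFP method only a polylogarithmic factor, under exact line searches or under strong Wolfe searches with scaling comparable to $1/\lambda$. No other fixed member of the memoryless class (24) has this property under exact searches. With memory $m$, DFP has a rate uniform in the $m$ largest eigenvalues, globally under Assumption 2 and locally under asymptotically exact searches.

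All bounds count iterations. For the Wolkowicz scaling with the inexact accelerated step of STCG, only the local result is proved. We do not know whether the logarithms in Theorem 3.5 can be reduced, or whether the factor $\chi^{2m+1}$ in Theorem 3.8 can be made polynomial in $m$.
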